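\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\mn}{\mathsf{min}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ACC}{\mathsf{ACC}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Asymptotically Optimal Online Coalitions\\ under Exchangeable Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study greedy players who arrive one by one and form coalitions in a monotone cooperative game whose values lie between $\mn$ and $\mx$. Zhang, Saha, Sun and Yokoo showed that the worst-case competitive ratio of value distribution policies meets a barrier at $\frac{3\mn}{\mx}$, and proposed studying ratios in expectation. We do so for exchangeable arrivals, with randomized policies that may consult all earlier players and redistribute value within a coalition. First, we compare the welfare per player of an online policy on $n$ randomly ordered players with the optimal welfare per player of a random sample of $m$ of them. For fixed $k\ge2$ and $m^{k-1}\ll n\ll m^k$, the best possible ratio tends to exactly $\min\{1,\frac{(k+1)\mn}{\mx}\}$. Second, against the full offline optimum, a single policy has ratio tending to $1$ in every fixed infinite exchangeable population, knowing neither the population nor the number of players. For any $\gamma>0$ chosen in advance, its payoffs can be made immune to all blocking coalitions by a subsidy of a $\gamma+o(1)$ fraction of the welfare, in expectation. The policy violates individual rationality for a vanishing fraction of the players. When $\mx>3\mn$, the barrier returns if no violation is allowed, or if a coalition's offer can use only the values created by its own members and the newcomer.
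\end{abstract}

\section{Introduction}
A cooperative game with coalition structures raises two questions: who should work with whom, and how each group should divide what it earns~\citep{aumann}. In many applications both must be answered while participants are still arriving. \citet{zhang} model this by letting each newcomer join an existing coalition or found a new one. She takes the option that pays her most at that moment, so a principal can influence the coalition structure only through the way values are distributed.

For monotone games with values in $[\mn,\mx]$ and $\mx\ge3\mn$, they prove that no irrevocable or individually rational policy has a worst-case competitive ratio above $\frac{3\mn}{\mx}$, and they give a policy with ratio $\min\{\frac12,\frac{3\mn}{\mx}\}$. Leaving everybody alone already achieves $\frac{2\mn}{\mx}$. Thus, when cooperation is very valuable, their bound leaves little room for policy design. The obstacle is what they call \emph{hidden contributions}: three players can be valuable together although no two of them are. They name competitive ratios in expectation as a direction for future work.

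Hidden contributions do not disappear when the order is random. A good team still has to be started before its value can be observed. However, earlier arrivals now carry information about later ones, and a partial team can be tested against them. It is not clear how much this helps, since we assume no finite list of types, no continuity and no diminishing returns. This leads to our research question: \emph{When greedy players come from a large population, can a policy that knows nothing about the population guide them to near-optimal coalitions, and how many arrivals does it need?}

\medskip
\noindent\textbf{Contributions.} We answer both parts for monotone bounded games with exchangeable arrivals. Our policies are randomized and may use the values of all coalitions of players who have already arrived.
\begin{itemize}
\item We measure an online policy on $n$ players against the offline optimum on a random sample of $m$ players, both per player. For $m^{k-1}\ll n\ll m^k$, the optimal ratio tends to $\min\{1,\frac{(k+1)\mn}{\mx}\}$ (Theorem~\ref{thm:stair}). So $\frac{3\mn}{\mx}$ is the first step of a staircase $\frac{3\mn}{\mx},\frac{4\mn}{\mx},\dots,1$, in which each step costs one more factor of $m$ in arrivals. Irrevocable policies climb the same staircase when compared with the best irrevocable policy that knows the future.
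\item One policy is asymptotically optimal against the full offline optimum in \emph{every} fixed infinite exchangeable population, and its payoffs are approximately in the core (Theorem~\ref{thm:pop}). This covers independent players from an unknown distribution on an arbitrary space of unobserved types, and it also covers hidden effects attached to pairs or larger groups.
\item Two features of this policy are necessary when $\mx>3\mn$. Individually rational policies, and policies whose offers ignore the players outside a coalition, cannot guarantee more than $\frac{3\mn}{\mx}$ even in fixed populations (Propositions~\ref{prop:ir} and~\ref{prop:local}). Giving up individual rationality for $o(n)$ players therefore moves the ratio from $\frac{3\mn}{\mx}$ to $1$.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:policy} constructs the policy that matches them, and Section~\ref{sec:pop} applies it to infinite populations. Section~\ref{sec:future} lists open questions.

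\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Policies & Benchmark & Regime & Limit of the best ratio\\ \midrule
All & $m$-sample optimum & $m^{k-1}\ll n\ll m^k$ & $\min\{1,\frac{(k+1)\mn}{\mx}\}$ [Thm~\ref{thm:stair}]\\[.4em]
Irr & accessible $m$-sample optimum & $m^{k-1}\ll n\ll m^k$ & $\min\{1,\frac{(k+1)\mn}{\mx}\}$ [Thm~\ref{thm:stair}]\\[.4em]
IR & $m$-sample optimum & $1\ll m\ll n$ & $\min\{1,\frac{3\mn}{\mx}\}$ [Thm~\ref{thm:stair}]\\[.4em]
All & full optimum & fixed population & $1$ [Thm~\ref{thm:pop}]\\[.4em]
IR, or local & full optimum & fixed population & at most $\frac{3\mn}{\mx}$ [Props~\ref{prop:ir},~\ref{prop:local}]\\ \bottomrule
\end{tabular}
\caption{Results for monotone bounded games under exchangeable arrivals, with $\mn$, $\mx$ and $k\ge2$ fixed.}\label{tab:results}
\end{table}

\section{Related Work}\label{sec:related}
\subsection{Online Cooperative Games}
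\citet{ge} and \citet{aziz} design rules for sharing the value of a single growing coalition so that players wish to take part and to arrive early. \citet{zhang} let the players choose among several coalitions and make welfare the objective. Their paper is the closest to this one. The greedy players, the bounded games, and the irrevocable and non-irrevocable policies all come from it.

We replace their adversarial order by an exchangeable one, and we let policies learn from the players who have arrived. Our results do not improve their bounds for adversarial orders.

\subsection{Online Coalition Formation and Matching}
Online coalition formation with values given by a weighted graph was studied by \citet{flammini}, and under random arrivals by \citet{br} and \citet{brs}. For weighted matching with random vertex arrivals, the optimal ratio is $5/12$~\citep{ezra}. Asymptotically optimal online grouping is known when there are finitely many observable types~\citep{courcoubetis,kerimov}, and for problems with special structure such as bin packing~\citep{rhee}. Comparing a weaker algorithm in a larger market with the optimum in a smaller one goes back to \citet{bk}. Our comparison is per player, so extra arrivals are not a direct source of extra value.

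We use two ideas from this literature. Solving the offline problem on a sample together with the newcomer is standard for random orders~\citep{kesselheim,kaplan}. Rounding small fractional values online, by dividing each by a remaining budget with some slack, is due to \citet{cw} and \citet{bsvw}. The latter also keep their process running after a failure in order to preserve its marginals. Lemma~\ref{lem:round} adapts that method to coalitions that grow in several steps. The main additional ingredient is Lemma~\ref{lem:sample}, which controls the averaged sample solutions of an arbitrary game well enough to give the tight exponent $k-1$.

\subsection{Large Cooperative Games}
Large games in which small groups realize nearly all gains from cooperation have nonempty approximate cores~\citep{ss,kw,wooders}. We measure distance from the core by a subsidy, in the spirit of the cost of stability~\citep{bachrach}. Those works treat games that are given in full. Here the coalitions and the payoffs are both produced online.

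\section{Model}\label{sec:model}
Fix known constants $0<\mn\le\mx$, and let $\delta=\lfloor\mx/\mn\rfloor$. Players are named by their arrival times $1,2,\dots$, and $[t]=\{1,\dots,t\}$. Throughout, a \emph{game} is a function $v$ with $v(\emptyset)=0$ and
\[ \mn\le v(S)\le v(T)\le\mx\qquad\text{for all finite coalitions }\emptyset\ne S\subseteq T. \]
The welfare of a partition $C$ is $\SW(C)=\sum_{S\in C}v(S)$, and $\OPT(Z)$ is the largest welfare of a partition of $Z$. The \emph{surplus} of $S$ is $w(S)=v(S)-\sum_{i\in S}v(\{i\})$. A coalition with more than $\delta$ members has negative surplus. We write $a^+=\max\{a,0\}$, and $u(S)=\sum_{i\in S}u_i$ for a vector $u$ indexed by players.

\subsection{Distribution Policies and Greedy Players}
Let $C^{t-1}$ be the coalition structure when player $t$ arrives. For each $S\in C^{t-1}\cup\{\emptyset\}$, a \emph{distribution policy} $\varphi$ offers a division of the whole value $v(S\cup\{t\})$ into nonnegative shares for the members of $S\cup\{t\}$. The offers may depend on the restriction of $v$ to subsets of $[t]$, on the history, and on random coins independent of $v$. Player $t$ is greedy and takes the offer with the largest share for herself. That division comes into force, other coalitions are unaffected, and she never moves again. Ties go to the oldest coalition, with standing alone ranked last.\footnote{The upper bounds do not need this particular convention. For the welfare of non-irrevocable policies, it can be replaced by an arbitrarily small bonus for the newcomer, provided that the founder's share may fall that far below zero.}

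\begin{definition}[Classes of Policies]
A policy is \emph{irrevocable} (Irr) if no offer lowers an existing share. It is \emph{individually rational} (IR) if every player $i$ holds at least $v(\{i\})$ at all times after her arrival. It is \emph{local} if its offer for $S\cup\{t\}$ depends only on $S$, $t$, the coins, and the restriction of $v$ to subsets of $S\cup\{t\}$.
\end{definition}

Irrevocable policies are IR, and other policies can be run with the Bank scheme of \citet{zhang}, which holds revocable shares on deposit. No policy considered here sees the future. The non-anticipative policies in their paper are moreover local. We drop locality, and Proposition~\ref{prop:local} shows that this is necessary.

\begin{definition}[Accessible Coalition]
A coalition with members $s_1<\dots<s_j$ is \emph{accessible} if $v(\{s_1,\dots,s_l\})-v(\{s_1,\dots,s_{l-1}\})\ge v(\{s_l\})$ for every $l\le j$. Let $\ACC(Z)$ be the largest welfare of a partition of $Z$ into accessible coalitions.
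\end{definition}

An irrevocable policy can offer a newcomer at most her marginal contribution, so it forms only accessible coalitions. Conversely, an irrevocable policy that knew the whole game could form any partition into accessible coalitions, using the offers in Lemma~\ref{lem:implement}. Hence $\ACC$ is exactly the optimum of irrevocable policies with full foresight.

\subsection{Exchangeable Arrivals and Competitive Ratio}
\begin{definition}[Instance and Population]
An \emph{instance} is a random game on $[n]$ whose distribution is invariant under permutations of the players. A \emph{population} is a random game on $\{1,2,\dots\}$ whose restriction to every $[n]$ is an instance.
\end{definition}

A fixed game presented in uniformly random order is an instance, and every instance is a mixture of these. The policy is never told the distribution. The first $m$ arrivals are a random sample of the players, and we put
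\[ \opt_m=\frac{\E[\OPT([m])]}{m},\qquad \acc_m=\frac{\E[\ACC([m])]}{m}. \]
Both numbers lie in $[\mn,\mx]$.

\begin{definition}[Competitive Ratio against a Sample]
For $m\le n$, let
\[ \alpha(n,m)=\sup_\varphi\ \inf_v\ \frac{\E[\SW(C^n)]/n}{\opt_m}, \]
where $v$ ranges over instances with $n$ players. Define $\alpha_{\mathrm{IR}}(n,m)$ by allowing only IR policies. Define $\alpha_{\mathrm{acc}}(n,m)$ by allowing only irrevocable policies and replacing $\opt_m$ with $\acc_m$.
\end{definition}

The game in which every nonempty coalition has value $\mn$ shows that all three ratios are at most $1$.

\subsection{Summary of Our Results}
Table~\ref{tab:results} collects the results. Their positive side follows from one guarantee, Theorem~\ref{thm:main}, which is stated against a fractional benchmark.

Fix $k\ge2$. In the \emph{general version}, a coalition is \emph{admissible} if it is nonempty and has at most $k$ members. In the \emph{irrevocable version}, it must also be accessible. In both versions, singletons are admissible, and so is every nonempty prefix (initial segment) of an admissible coalition. A \emph{fractional partition} of $Z$ gives weights $x(S)\ge0$ to the admissible $S\subseteq Z$ so that $\sum_{S\ni i}x(S)=1$ for each $i\in Z$. Let $\LP(Z)$ be the maximum of $\sum_Sx(S)v(S)$, and let $\lp_j=\E[\LP([j])]/j$.

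\begin{lemma}\label{lem:lp}
\begin{enumerate}
\item[(a)] An optimal fractional partition gives no weight to a coalition of negative surplus.
\item[(b)] $\lp_j$ is nondecreasing in $j$.
\item[(c)] $\lp_m\ge\min\{1,\frac{(k+1)\mn}{\mx}\}\cdot\opt_m$ in the general version. The same holds with $\acc_m$ in the irrevocable version.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Moving the weight of such a coalition to each of its singletons would increase the value.

(b) Add up optimal fractional partitions of the $j+1$ subsets of $[j+1]$ of size $j$, and divide by $j$. The result is a fractional partition of $[j+1]$. By exchangeability its expected value is $(j+1)\lp_j$.

(c) In an optimal partition, break every coalition with more than $k$ members into singletons. Its value was at most $\mx$ and becomes at least $(k+1)\mn$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}
We first show that teams of size $k+1$ can be plentiful in a sample of $m$ players and yet out of reach of every policy with $o(m^k)$ arrivals.

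\begin{theorem}\label{thm:upper}
Fix $k\ge2$ with $(k+1)\mn<\mx$. If $m\to\infty$, $n\ge m$ and $n/m^k\to0$, then $\alpha(n,m)$ and $\alpha_{\mathrm{acc}}(n,m)$ are at most $\frac{(k+1)\mn}{\mx}+o(1)$.
\end{theorem}
\begin{proof}
Let $\rho=(nm^k)^{-1/2}$, so that $\rho n\to0$ and $\rho m^k\to\infty$. Declare each set of $k+1$ players a \emph{team} independently with probability $\rho$. Let $v(S)=\mx$ if $S$ contains a team, and $v(S)=\min\{|S|\cdot\mn,\mx\}$ otherwise. This is an instance, and every team is accessible.

Fix $\beta>0$. The probability that some $\lceil\beta m\rceil$ players in $[m]$ contain no team is at most $2^m\exp\big(-\rho\binom{\lceil\beta m\rceil}{k+1}\big)$, which tends to $0$. Outside this event, a maximal family of disjoint teams covers at least $(1-\beta)m$ players. Hence $\opt_m\ge\acc_m\ge(1-o(1))\frac{\mx}{k+1}$.

Now take any policy. Call $t$ \emph{lucky} if she forms a team with $k$ members of a coalition of $C^{t-1}$ of size at most $\delta$. The structure $C^{t-1}$ is independent of the teams containing $t$, so she is lucky with probability at most $2^\delta n\rho$. A final coalition of positive surplus has size at most $\delta$ and contains a team, whose last member was lucky. Therefore $\E[\SW(C^n)]/n\le\mn+2^\delta n\rho\cdot\mx=\mn+o(1)$.
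\end{proof}

The next two bounds hold however many players arrive. The first uses a symmetric form of the three-player example of \citet{zhang}.

\begin{proposition}\label{prop:ir}
There is a population with $\OPT([n])\ge\lfloor n/3\rfloor\mx$ in which every IR policy has $\SW(C^n)=n\cdot\mn$ for all $n$.
\end{proposition}
\begin{proof}
Let $v(S)=\mn$ for $|S|\in\{1,2\}$ and $v(S)=\mx$ for $|S|\ge3$. A pair cannot pay $\mn$ to both members, so an IR policy never forms one.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\mx>3\mn$. For every $\rho\in(0,1)$ there is a population in which every local policy satisfies
\[ \limsup_{n\to\infty}\frac{\E[\SW(C^n)]}{\E[\OPT([n])]}\le\frac{3\mn}{\mx}+3\delta\rho. \]
\end{proposition}
\begin{proof}
Join each pair of players by a hidden edge independently with probability $\rho$. Let $v(S)=\mx$ if $S$ contains a triangle, and $v(S)=\min\{|S|\cdot\mn,\mx\}$ otherwise. For fixed $\beta>0$, any $\lceil\beta n\rceil$ players contain $\Omega(n^2)$ triples no two of which share a pair. They thus span no triangle with probability $e^{-\Omega(n^2)}$. A union bound as in Theorem~\ref{thm:upper} gives $\E[\OPT([n])]\ge(1-o(1))n\cdot\mx/3$.

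Condition on the coins, on the graph on $[t-1]$, and on the edges between $t$ and those coalitions of $C^{t-1}$ that contain an edge. If $S$ has no edge, then $S\cup\{t\}$ has no triangle. So the conditioning determines all offers of a local policy, and hence the choice of $t$. The edges between $t$ and edgeless coalitions are still independent. The probability that $t$ joins an edgeless coalition of size less than $\delta$ and has a neighbor in it is therefore at most $\delta\rho$. Every final coalition of positive surplus has gone through such a step. Thus $\E[\SW(C^n)]\le n(\mn+\delta\rho\cdot\mx)$.
\end{proof}

This population also suggests a way forward. An earlier player $j$ with $v(\{j,i,t\})=\mx$ reveals the hidden edge between $i$ and $t$, even if $j$ is no longer available as a partner. The next section turns this observation into a policy for arbitrary games.

\section{The Sample-and-Grow Policy}\label{sec:policy}
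The policy sets aside the first arrivals as a \emph{panel}. To evaluate a set $T$ of later players, it inserts them into a small random subset of the panel and checks how often they are the first members of a coalition in the optimal solution. It then grows actual coalitions at rates given by these frequencies. We treat in turn the incentives, the growth process, and the accuracy of the frequencies.

\subsection{From Recommendations to Shares}
A \emph{recommendation rule} chooses an option in $C^{t-1}\cup\{\emptyset\}$ for each player $t$, using the information available at time $t$.

\begin{lemma}\label{lem:implement}
For every recommendation rule, there is a policy under which greedy players follow it. If the rule forms only accessible coalitions, the policy can be taken irrevocable.
\end{lemma}
\begin{proof}
An existing coalition that is not recommended offers $t$ nothing, and adds her marginal contribution to the share of its founder. Standing alone pays $v(\{t\})>0$. It thus suffices that a recommended coalition offers $t$ at least $v(\{t\})$.

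Let $S$ be the recommended coalition, including $t$. If the rule forms only accessible coalitions, give $t$ her marginal contribution and keep the other shares. For a general rule, fix any weight $u_i\ge0$ for each player $i$ when she arrives, and divide as follows.
\begin{itemize}
\item If $w(S)\ge0$, each $i\in S$ receives $v(\{i\})+w(S)\,u_i/u(S)$. If $u(S)=0$, the surplus is split equally.
\item If $w(S)<0$, player $t$ receives $v(\{t\})$. The other members split $v(S)-v(\{t\})\ge0$ in proportion to their singleton values, so none receives more than her singleton value.\qedhere
\end{itemize}
\end{proof}

The weights $u_i$ play no role until Section~\ref{sec:pop}.

\subsection{Growing Coalitions Online}
Let $F$ be a finite set of players who arrive in increasing order. We write $T+t$ for $T\cup\{t\}$, and use this notation only when $t$ comes after every member of $T$.

Let $p>0$. Suppose that each $T\subseteq F$ with $1\le|T|\le k$ has two numbers, revealed when its last member arrives, such that
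\begin{equation}\label{eq:input}
0\le x(T)\le y(T)\le p^{|T|-1},\qquad\text{and }x(T)=y(T)\text{ if }|T|=k.
\end{equation}
We would like $T$ to form at some time with probability $y(T)$, and to be a final coalition with probability $x(T)$. These targets may be inconsistent. For $|T|<k$ and $t\in F$, define the \emph{excess} and the \emph{load} by
\[ \xi(T)=\Big(x(T)+\sum_{t\in F}y(T+t)-y(T)\Big)^+,\qquad \ell(t)=\sum_{T\subseteq F\text{ with last member }t}y(T). \]
Consistent targets have no excess and have loads at most $1$.

\begin{lemma}\label{lem:round}
Let $0<\eta\le\frac1{4k}$. There is a recommendation rule that marks some of its coalitions and has the following properties. Unmarked coalitions are singletons. A marked coalition $T$ always has $|T|\le k$ and $y(T)>0$. If $\nu(T)$ is the probability that $T$ is a marked coalition at the end, then $\sum_T\nu(T)\le\sum_ty(\{t\})$ and
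\[ \sum_T\big(x(T)-\nu(T)\big)^+\le\sum_{1\le|T|<k}\Big(\xi(T)+\frac{p^{|T|}}{\eta}\Big)+\sum_{t\in F}\Big((\ell(t)-1)^++2\sqrt{k\eta}\,(1+\ell(t))\Big). \]
\end{lemma}
\begin{proof}
\textbf{The rule.} For $1\le|T|<k$, put $b(T)=y(T)+p^{|T|}/\eta$ and define, in increasing order of $t$,
\[ c(T+t)=\min\Big\{y(T+t),\ y(T)-x(T)-\sum_{s<t}c(T+s)\Big\},\qquad h_t(T)=\frac{c(T+t)}{b(T)-\sum_{s<t}c(T+s)}. \]
Then
\begin{equation}\label{eq:c}
\sum_tc(T+t)\le y(T)-x(T),\qquad \sum_t\big(y(T+t)-c(T+t)\big)=\xi(T),\qquad 0\le h_t(T)\le\eta.
\end{equation}
The last bound holds because the numerator is at most $p^{|T|}$ and the denominator is at least $p^{|T|}/\eta$. Also put $h_t(\emptyset)=y(\{t\})\le1$, and $h_t(T)=0$ for $|T|=k$.

The rule keeps a collection of nonempty sets called \emph{plans}. Initially there are none, and later they may overlap. When $t$ arrives, the \emph{candidates} are $\emptyset$ and the current plans. Let $L_t$ be the sum of $h_t$ over the candidates, and let $\Lambda=\max\{1,L_t\}$.
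\begin{itemize}
\item Choose at most one \emph{winner}, taking candidate $T$ with probability $h_t(T)/\Lambda$. The winner \emph{advances}.
\item Each other candidate $T$ advances independently with probability $\frac{h-h/\Lambda}{1-h/\Lambda}$, where $h=h_t(T)$. (A candidate with $h/\Lambda=1$ is surely the winner.)
\item An advancing plan $T$ is replaced by $T+t$. If $\emptyset$ advances, a new plan $\{t\}$ is created.
\end{itemize}
A plan is \emph{real} if all its advances, including its creation, were wins. If the winner is $\emptyset$, player $t$ founds a marked coalition. If the winner is a real plan, she joins the coalition with those members. Otherwise she stands alone, unmarked. By induction, every real plan is an actual marked coalition. The rule is online, and all claims except the displayed inequality follow from the construction.

\medskip
\textbf{The plans follow the targets.} Given the past, a candidate $T$ advances with probability exactly $h_t(T)$. Let $z(T)$ be the probability that $T$ is ever a plan, and $z^*(T)$ the probability that it is a plan at the end. The product $\prod_{s<t}(1-h_s(T))$, over $s$ after $T$, telescopes to $1-\sum_{s<t}c(T+s)/b(T)$. Hence $z(\{t\})=y(\{t\})$, and for $1\le|T|<k$,
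\[ z(T+t)=\frac{z(T)}{b(T)}\,c(T+t),\qquad z^*(T)=\frac{z(T)}{b(T)}\Big(b(T)-\sum_tc(T+t)\Big)\ge\frac{z(T)}{b(T)}\,x(T). \]
By induction on $|T|$, the deficit $d(T)=y(T)-z(T)$ is nonnegative. It is zero on singletons. For $1\le|T|<k$, put $\beta=1-z(T)/b(T)\in[0,1]$. By~\eqref{eq:c},
\begin{align*}
\big(x(T)-z^*(T)\big)^++\sum_td(T+t)&\le\beta x(T)+\xi(T)+\beta\big(y(T)-x(T)\big)\\
&\le\xi(T)+\beta b(T)=\xi(T)+\frac{p^{|T|}}\eta+d(T).
\end{align*}
For $|T|=k$ we have $(x(T)-z^*(T))^+=d(T)$. When we sum over all $T$, the deficits cancel, and
\begin{equation}\label{eq:plans}
\sum_T\big(x(T)-z^*(T)\big)^+\le\sum_{1\le|T|<k}\Big(\xi(T)+\frac{p^{|T|}}\eta\Big).
\end{equation}

\textbf{Plans have little positive correlation.} Condition on the past at some step, and take two distinct candidates with advance probabilities $h$ and $h'$. The probability that neither advances is
\[ \Big(1-\frac h\Lambda-\frac{h'}\Lambda\Big)\cdot\frac{1-h}{1-h/\Lambda}\cdot\frac{1-h'}{1-h'/\Lambda}\le(1-h)(1-h'), \]
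or zero if a denominator vanishes. As the marginals are exact, both advance with probability at most $hh'$. If the second candidate is a plan, then $h'\le\eta$. So the probability that the first advances and the second does not is at most $h\le h(1-h')/(1-\eta)$.

Let $I_T$ indicate that $T$ is a plan just before $t$ arrives. This event prescribes one outcome at each step $s<t$ from the first member of $T$ onward: the candidate $\{i\in T:i<s\}$ advances if and only if $s\in T$. Distinct sets with the same first member cannot be plans simultaneously. For $T$ and $T'$ with different first members, multiply the bounds above over all steps. The factor $1/(1-\eta)$ arises only at steps in $T\cup T'$. Therefore, for all $T\ne T'$,
\[ \E[I_TI_{T'}]\le(1-\eta)^{-2k}\,\E[I_T]\,\E[I_{T'}]\le(1+4k\eta)\,\E[I_T]\,\E[I_{T'}]. \]

\textbf{Most plans are real.} We have $L_t=y(\{t\})+\sum_{T\neq\emptyset}h_t(T)I_T$. Its mean is the sum of $z$ over the sets with last member $t$, which is at most $\ell(t)$. By the last display and $h_t(T)\le\eta$,
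\[ \Var(L_t)\le\eta\,\ell(t)+4k\eta\,\ell(t)^2\le4k\eta\,(1+\ell(t))^2. \]
Given the past, the expected number of advances at time $t$ that are not wins is $L_t(1-1/\Lambda)=(L_t-1)^+$. Every final plan that is not real has made such an advance. Thus
\[ \sum_T\big(z^*(T)-\nu(T)\big)^+\le\sum_t\E\big[(L_t-1)^+\big]\le\sum_t\Big((\ell(t)-1)^++2\sqrt{k\eta}\,(1+\ell(t))\Big). \]
Adding~\eqref{eq:plans} completes the proof.
\end{proof}

\subsection{Learning from a Panel}
Let $0<p<q<1$ and $\theta=p/q$. Let $A\subseteq[n]$ contain each element independently with probability $q$, and let $Z$ keep each element of $A$ independently with probability $\theta$. Then $Z$ contains each element of $[n]$ independently with probability $p$. For a function $f$ on subsets of $[n]$, write $Kf(A)=\E[f(Z)\mid A]$.

In the next lemma, $G\le1$ is a constraint that every sample satisfies, and $H$ is its analogue with players from the whole of $[n]$ inserted into the sample. Although $H$ can be very large, its average over the panel is concentrated. The proof uses the biased Fourier expansion; see \citet[Chapter~8]{odonnell}.

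\begin{lemma}\label{lem:sample}
Let $r\ge1$ and $(r+1)\theta\le1$. For each $J\subseteq[n]$ with $|J|\le r$, let $f_J(Z)\ge0$ depend only on $Z\setminus J$. Put
\[ G(Z)=\sum_{J\subseteq Z}f_J(Z),\qquad H(Z)=\sum_{J\subseteq[n]}p^{|J|}f_J(Z),\qquad\mu=\E[G]. \]
If $G\le1$ everywhere, then $KG$ and $KH$ both have mean $\mu$, and
\[ \Var(KG)\le\theta\mu,\qquad\Var(KH)\le3(r+1)\theta\mu. \]
\end{lemma}
\begin{proof}
The functions $\chi_U(Z)=\prod_{i\in U}\frac{\mathbf 1[i\in Z]-p}{\sqrt{p(1-p)}}$, for $U\subseteq[n]$, form an orthonormal basis. Write $\hat f(U)=\E[f\chi_U]$. Let $\psi_U(A)$ be the corresponding basis with $q$ in place of $p$. Since $\E[\mathbf 1[i\in Z]-p\mid A]=\theta(\mathbf 1[i\in A]-q)$, we have $K\chi_U=\tau^{|U|}\psi_U$ with $\tau^2=\theta\frac{1-q}{1-p}\le\theta$. Hence, for every $f$,
\begin{equation}\label{eq:noise}
\Var(Kf)\le\sum_{U\ne\emptyset}\theta^{|U|}\hat f(U)^2.
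\end{equation}
In particular, $\Var(KG)\le\theta\,\E[G^2]\le\theta\mu$.

If $J$ meets $U$, then $\hat f_J(U)=0$. Otherwise the event $J\subseteq Z$ is independent of $f_J\chi_U$. Put $G_V(Z)=\sum_{J:\,V\subseteq J\subseteq Z}f_J(Z)\in[0,1]$. Inclusion--exclusion gives
\[ \hat H(U)=\sum_{J:\,J\cap U=\emptyset}\E\big[\mathbf 1[J\subseteq Z]\,f_J\,\chi_U\big]=\sum_{V\subseteq U}(-1)^{|V|}\,\hat G_V(U). \]
The case $U=\emptyset$ shows that $\E[H]=\mu$. Since $\sum_{V\subseteq U}r^{|V|}=(r+1)^{|U|}$, the Cauchy--Schwarz inequality yields
\[ \hat H(U)^2\le(r+1)^{|U|}\sum_Vr^{-|V|}\,\hat G_V(U)^2. \]
Insert this into~\eqref{eq:noise}. Using $((r+1)\theta)^{|U|}\le(r+1)\theta$ for $U\ne\emptyset$, Parseval's identity, and $G_V^2\le G_V$, we obtain
\[ \Var(KH)\le(r+1)\theta\sum_Vr^{-|V|}\,\E[G_V]=(r+1)\theta\ \E\Big[\sum_{J\subseteq Z}\Big(1+\frac1r\Big)^{|J|}f_J(Z)\Big]\le3(r+1)\theta\mu.\qedhere \]
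\end{proof}

\subsection{The Policy and Its Competitive Ratio}
Given $k\ge2$ and $1\le m\le n$, let $\varepsilon=(km^{k-1}/n)^{1/3}$. If $\varepsilon>\frac12$, the policy leaves everybody alone. Otherwise set
\[ p=\frac{2m}n,\qquad q=\varepsilon,\qquad\eta=\frac{\varepsilon^2}k,\qquad\text{so that}\qquad\theta=\frac pq=\frac{2\varepsilon^2}{km^{k-2}}\le\frac{2\varepsilon^2}{k}\le\frac1{2k}. \]

\begin{definition}[Sample-and-Grow, $\mathrm{SG}(n,m,k)$]
In either version, the policy runs as follows.
\begin{enumerate}
\item Draw $A\subseteq[n]$, including each element independently with probability $q$. Give the labels in $A$, in increasing order, to the first $|A|$ arrivals. They form the panel and are told to stand alone. Give the labels in $F=[n]\setminus A$, in increasing order, to the later arrivals. From now on, players are named and ordered by their labels. On $F$, this is the arrival order.
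\item For $Z\subseteq[n]$, let $x^Z$ be the lexicographically first optimal fractional partition of $Z$, extended by zero to all other sets. Let $y^Z(T)$ be the sum of $x^Z(S)$ over the $S$ having $T$ as a prefix, including $S=T$. For $1\le|T|\le k$, with $Z$ drawn from $A$ as above, put
\[ x_A(T)=p^{|T|-1}\,\E\big[x^{Z\cup T}(T)\mid A\big],\qquad y_A(T)=p^{|T|-1}\,\E\big[y^{Z\cup T}(T)\mid A\big]. \]
These expectations are over $Z$ only.
\item Run the rule of Lemma~\ref{lem:round} on $F$ with targets $x_A$ and $y_A$, and make the offers of Lemma~\ref{lem:implement}.
\end{enumerate}
\end{definition}

The targets satisfy~\eqref{eq:input}. Those of $T$ depend only on the game on $A\cup T$, so they are available when needed. If $y_A(T)>0$, then $T$ is a prefix of an admissible coalition and is itself admissible. Hence the irrevocable version forms only accessible coalitions, and we use the irrevocable offers for it.

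\begin{theorem}\label{thm:main}
Let $k\ge2$, $1\le m\le n$ and $\varepsilon=(km^{k-1}/n)^{1/3}$. On every instance with $n$ players, either version of $\mathrm{SG}(n,m,k)$ satisfies, with its own benchmark $\lp_m$,
\[ \frac{\E[\SW(C^n)]}n\ge\lp_m-\big(23k\varepsilon+e^{-m/4}\big)\,\mx. \]
The expected number of final coalitions with negative surplus is at most $23\varepsilon n$.
\end{theorem}
\begin{proof}
Both claims are trivial if $\varepsilon>\frac12$, so assume $\varepsilon\le\frac12$. Given $A$, the relabelling is a fixed permutation. By exchangeability, the relabelled game has the same distribution as the original and is independent of $A$. We fix it until the last step.

\medskip
\textbf{The mean targets.} Let $\bar x(T)=\E[x_A(T)]$ and $\bar y(T)=\E[y_A(T)]$. The event $T\subseteq Z$ has probability $p^{|T|}$ and is independent of $Z\cup T$. So $\bar x(T)=\E[x^Z(T)]/p$ and $\bar y(T)=\E[y^Z(T)]/p$. It follows that $\bar x$ is a fractional partition of $[n]$ with value $\E[\LP(Z)]/p$, and that
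\begin{equation}\label{eq:means}
\sum_T\bar y(T)=\sum_S|S|\,\bar x(S)=n,\qquad\sum_t\bar y(\{t\})=\sum_S\bar x(S).
\end{equation}
We will also use
\begin{equation}\label{eq:count}
\sum_{T\subseteq[n],\,1\le|T|<k}p^{|T|}\le\sum_{j=1}^{k-1}\frac{(2m)^j}{j!}\le7m^{k-1}=\frac{7\varepsilon^3n}k.
\end{equation}

\textbf{The excess.} Fix $T$ with $1\le|T|<k$. Apply Lemma~\ref{lem:sample} with $r=1$, taking
\[ f_\emptyset(Z)=x^{Z\cup T}(T),\qquad f_{\{t\}}(Z)=y^{Z\cup T\cup\{t\}}(T+t)\quad\text{for $t$ after $T$}, \]
and all other $f_J$ zero. Then $G(Z)=y^{Z\cup T}(T)\le1$ and $\mu=\bar y(T)/p^{|T|-1}$. Moreover,
\[ p^{|T|-1}KG=y_A(T),\qquad p^{|T|-1}KH=x_A(T)+\sum_{t\in[n]}y_A(T+t). \]
Restricting the last sum to $F$ only lowers it. Set $\xi(T)=0$ when $T\not\subseteq F$. Since $KG$ and $KH$ have the same mean,
\[ \E[\xi(T)]\le p^{|T|-1}\,\E|KH-KG|\le(\sqrt6+1)\,p^{|T|-1}\sqrt{\theta\mu}\le4\sqrt{p^{|T|}\,\bar y(T)/\varepsilon}. \]
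By Cauchy--Schwarz, \eqref{eq:means} and~\eqref{eq:count}, we get $\sum_T\E[\xi(T)]\le4\sqrt{7/k}\;\varepsilon n\le8\varepsilon n$.

\medskip
\textbf{The load.} Fix $t\in[n]$. Apply Lemma~\ref{lem:sample} with $r=k-1$, taking $f_J(Z)=y^{Z\cup J\cup\{t\}}(J+t)$ for $J\subseteq[t-1]$, including $J=\emptyset$, and all other $f_J$ zero. A coalition containing $t$ has exactly one prefix that ends in $t$. Hence $G$ is identically $1$. Also, $KH$ is the sum of $y_A(T)$ over all $T\subseteq[n]$ with last member $t$. Setting $\ell(t)=0$ for $t\in A$, we have $\ell(t)\le KH$, and so
\[ \E[\ell(t)]\le1,\qquad\E\big[(\ell(t)-1)^+\big]\le\sqrt{3k\theta}\le3\varepsilon. \]

\textbf{The coalitions formed.} Let $\nu_A$ be the probabilities from Lemma~\ref{lem:round}, extended by zero, and let $\bar\nu=\E[\nu_A]$. That lemma, \eqref{eq:count} and the last two steps give
\[ \E\Big[\sum_{S\subseteq F}\big(x_A(S)-\nu_A(S)\big)^+\Big]\le(8+7+3+4)\,\varepsilon n=22\varepsilon n. \]
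The number $x_A(S)$ depends only on $A\setminus S$. Hence the sets that meet the panel have expected total weight at most $\sum_Sq|S|\,\bar x(S)=\varepsilon n$. By Jensen's inequality,
\[ \sum_S\big(\bar x(S)-\bar\nu(S)\big)^+\le23\varepsilon n. \]
Lemma~\ref{lem:round} and~\eqref{eq:means} also give $\sum_S\bar\nu(S)\le\sum_S\bar x(S)$. Therefore $\sum_S(\bar\nu(S)-\bar x(S))^+\le23\varepsilon n$ as well. By Lemma~\ref{lem:lp}(a), $\bar x$ vanishes on coalitions of negative surplus, which proves the second claim.

\medskip
\textbf{The welfare.} Panel members and unmarked coalitions are singletons and have no surplus. Thus the expected welfare is $\sum_iv(\{i\})+\sum_S\bar\nu(S)w(S)$. The same expression with $\bar x$ in place of $\bar\nu$ equals $\E[\LP(Z)]/p$. By monotonicity, $-(k-1)\mx\le w(S)\le\mx$ for $1\le|S|\le k$. Consequently,
\[ \E[\SW(C^n)]\ge\frac{\E[\LP(Z)]}p-23k\varepsilon n\cdot\mx. \]
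Finally, average over the game. If $B$ is binomial with parameters $n-1$ and $p$, then
\[ \frac{\E[\LP(Z)]}{pn}=\sum_{j=1}^n\frac{j\Pr[|Z|=j]}{pn}\,\lp_j=\E[\lp_{1+B}]\ge\big(1-e^{-m/4}\big)\lp_m. \]
The inequality uses Lemma~\ref{lem:lp}(b) and the Chernoff bound $\Pr[1+B<m]\le\Pr[|Z|<m]\le e^{-m/4}$, which holds because $\E|Z|=2m$. Since $\lp_m\le\mx$, the first claim follows.
\end{proof}

Together with Section~\ref{sec:upper}, this determines the optimal ratios.

\begin{theorem}\label{thm:stair}
Fix $\mn$, $\mx$ and $k\ge2$, and let $m\to\infty$ with $n=n(m)$.
\begin{enumerate}
\item[(a)] If $n/m^{k-1}\to\infty$ and $n/m^k\to0$, then both $\alpha(n,m)$ and $\alpha_{\mathrm{acc}}(n,m)$ tend to
\[ \min\Big\{1,\frac{(k+1)\mn}{\mx}\Big\}. \]
When $(k+1)\mn\ge\mx$, the condition $n/m^k\to0$ is not needed.
\item[(b)] If $n/m\to\infty$, then $\alpha_{\mathrm{IR}}(n,m)\to\min\{1,\frac{3\mn}{\mx}\}$, and irrevocable policies attain this limit.
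\end{enumerate}
\end{theorem}
\begin{proof}
(a) The error in Theorem~\ref{thm:main} tends to $0$ uniformly over instances, and $\opt_m,\acc_m\ge\mn$. Lemma~\ref{lem:lp}(c) then gives the lower bounds. The upper bounds are Theorem~\ref{thm:upper} and the trivial bound $1$.

(b) A pair that is not accessible has negative surplus. By Lemma~\ref{lem:lp}(a), the two versions of $\lp_m$ therefore coincide for $k=2$. So the irrevocable version of $\mathrm{SG}(n,m,2)$ gives the lower bound. The upper bound is Proposition~\ref{prop:ir} and the trivial bound $1$.
\end{proof}

For example, let $\mn=1$, $\mx=5$ and $n=\lceil m^a\rceil$. The optimal ratio tends to $3/5$ for $1<a<2$, to $4/5$ for $2<a<3$, and to $1$ for $a>3$. For IR policies it tends to $3/5$ for every $a>1$.

\section{Large Populations}\label{sec:pop}
We now fix a population and compare the policy with the optimum on all the players who have arrived. We also ask whether these players, looking back, would prefer to regroup.

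\begin{definition}[Stabilizing Subsidy]
Let $\varphi_i$ be the share of player $i$ at time $n$. The \emph{stabilizing subsidy} $\mathsf{Sub}_n$ is the least value of $\sum_{i\le n}s_i$ over all $s\ge0$ such that $\sum_{i\in S}(\varphi_i+s_i)\ge v(S)$ for every $S\subseteq[n]$.
\end{definition}

Thus $\mathsf{Sub}_n=0$ exactly when the outcome is in the core. To make it small, we choose the weights in Lemma~\ref{lem:implement} to be prices. Fix $\gamma>0$. For a finite set $Z$, let $u^Z$ be the unique minimizer of
\[ \Phi(u)=\sum_{i\in Z}\Big(u_i+\frac{\gamma}{\mx}\,u_i^2\Big)\qquad\text{subject to}\qquad u(S)\ge w(S)\ \text{ for all }S\subseteq Z. \]
The constraints for singletons say that $u\ge0$. The \emph{arrival price} of player $t$ is $u_t=u^{[t]}_t$, which is known at time $t$. The quadratic term ensures that, on average, arrival prices stay accurate as the market grows.

\begin{lemma}\label{lem:prices}
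For every population and every $\gamma>0$, we have $\E\big[\sum_{t\le n}|u_t^{[n]}-u_t|\big]=o(n)$.
\end{lemma}
\begin{proof}
Let $D_t=\E[\Phi(u^{[t]})]/t$. The constant vector $\mx$ is feasible, so $0\le D_t\le(1+\gamma)\mx$. For $t\le n$, the restriction of $u^{[n]}$ to $[t]$ is feasible for $[t]$. Expanding $\Phi$ around its constrained minimizer gives
\[ \Phi\big(u^{[n]}|_{[t]}\big)-\Phi\big(u^{[t]}\big)\ge\frac\gamma\mx\sum_{i\le t}\big(u_i^{[n]}-u_i^{[t]}\big)^2. \]
The minimizers are unique, so permuting the players permutes their entries. By exchangeability, the left side has mean $t(D_n-D_t)$, and the $t$ terms on the right have equal means. Hence
\[ \E\big[(u_t^{[n]}-u_t)^2\big]\le\frac\mx\gamma\,(D_n-D_t). \]
In particular, $D_t$ is nondecreasing, and being bounded it converges. So $\frac1n\sum_{t\le n}(D_n-D_t)\to0$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}\label{thm:pop}
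For every $\gamma>0$ there is a policy, depending only on $\mn$, $\mx$ and $\gamma$, such that the following hold in every population as $n\to\infty$.
\begin{enumerate}
\item[(a)] Both $\E[\SW(C^n)]/\E[\OPT([n])]$ and $\E\big[\SW(C^n)/\OPT([n])\big]$ tend to $1$.
\item[(b)] The expected number of players whose share at time $n$ is below their singleton value is $o(n)$.
\item[(c)] $\E[\mathsf{Sub}_n]\le(\gamma+o(1))\,\E[\SW(C^n)]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\max\{\delta,2\}$, and use the general version. Coalitions with more than $k$ members have negative surplus. So $\LP$ equals the fractional optimum without a size limit, and $\SW(C^n)\le\OPT([n])\le\LP([n])$.

Cut the arrivals into consecutive blocks of lengths $1,2,3,\dots$. In block $j$, use the recommendations of $\mathrm{SG}(j,m_j,k)$ with $m_j=\lceil j^{1/k}\rceil$. Divide values by the general rule of Lemma~\ref{lem:implement}, with the arrival prices as weights. The game on each block is an instance. Moreover, $m_j\to\infty$ and $\varepsilon_j=(km_j^{k-1}/j)^{1/3}\to0$. At time $n$, the unfinished block has $O(\sqrt n)$ players.

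(a) By Lemma~\ref{lem:lp}(b), $\lp_j$ increases to a limit $\lambda\le\mx$. By Theorem~\ref{thm:main}, the expected welfare per player in block $j$ is at least $\lambda-o(1)$ as $j\to\infty$. Thus $\E[\SW(C^n)]\ge(\lambda-o(1))n$, whereas $\E[\LP([n])]\le\lambda n$. Hence
\begin{equation}\label{eq:gap}
\E\big[\LP([n])-\SW(C^n)\big]=o(n).
\end{equation}
Both limits follow, because $\OPT([n])\ge n\cdot\mn$.

(b) A share falls below the singleton value only in a coalition of negative surplus. By Theorem~\ref{thm:main}, such coalitions in a finished block $j$ contain at most $23k\varepsilon_jj$ players in expectation. The total is $o(n)$.

(c) Write $u^*=u^{[n]}$ and $\sigma_i=\varphi_i-v(\{i\})$. The payments $s_i=(u_i^*-\sigma_i)^+$ remove all blocking coalitions, since $u^*(S)\ge w(S)$ for every $S$. We claim that each $S\in C^n$ satisfies
\begin{equation}\label{eq:sub}
s(S)\le u^*(S)-w(S)+2\sum_{i\in S}|u_i^*-u_i|.
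\end{equation}
If $w(S)<0$, then $\sigma_i\le0$ on $S$, so $s(S)=u^*(S)-w(S)$. If $w(S)\ge0$, the proportional division gives
\[ \sum_{i\in S}(u_i-\sigma_i)^+=\big(u(S)-w(S)\big)^+\le u^*(S)-w(S)+\sum_{i\in S}|u_i^*-u_i|, \]
and~\eqref{eq:sub} follows from $s_i\le|u_i^*-u_i|+(u_i-\sigma_i)^+$.

Let $W=\LP([n])-\sum_iv(\{i\})$. By linear programming duality, $W$ is the least coordinate sum of a vector that is feasible for $[n]$. A vector attaining it has entries at most $\mx$, since truncation at $\mx$ preserves feasibility. Its $\Phi$-value is therefore at most $(1+\gamma)W$, which gives $u^*([n])\le\Phi(u^*)\le(1+\gamma)W$. Summing~\eqref{eq:sub} over $C^n$, we obtain
\[ \mathsf{Sub}_n\le\gamma\,\LP([n])+\big(\LP([n])-\SW(C^n)\big)+2\sum_{i\le n}|u_i^*-u_i|. \]
Now take expectations and apply~\eqref{eq:gap} and Lemma~\ref{lem:prices}.
\end{proof}

The speed of convergence depends on the population. When $\mx>3\mn$ it cannot be uniform: the construction of Theorem~\ref{thm:upper} with $k=2$ and $m=n$ extends to a population, which holds every policy to $\frac{3\mn}{\mx}+o(1)$ at the chosen time $n$. Theorem~\ref{thm:main} is the guarantee that holds uniformly.

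\section{Conclusions and Future Directions}\label{sec:future}
In monotone bounded games with exchangeable arrivals, hidden contributions can be learned from earlier players. Matching the coalitions of size at most $k$ that an offline planner forms among $m$ players takes on the order of $m^{k-1}$ arrivals. In any fixed population, greedy players can be led to asymptotically optimal welfare and approximately core-stable payoffs, provided that a vanishing fraction of them may be left below their singleton values.

Three questions remain open. We have not determined the ratio in the transition windows $n=\Theta(m^k)$, nor shown that the cube-root error in Theorem~\ref{thm:main} is best possible. The parameter $\gamma$ in Theorem~\ref{thm:pop} is fixed in advance, and we do not know whether one policy achieves a subsidy of $o(n)$ in every population. Finally, our offers are coordinated by the principal. It would be interesting to know whether coalitions can compute them independently, sharing only the panel.

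\begin{thebibliography}{99}
\bibitem[Aumann and Dr\`eze(1974)]{aumann} R.~J. Aumann and J.~H. Dr\`eze. Cooperative games with coalition structures. \emph{International Journal of Game Theory}, 3, 1974.

\bibitem[Aziz et~al.(2025)]{aziz} H.~Aziz, Y.~Guo, and Z.~Sun. Participation incentives in online cooperative games. arXiv:2502.19791, 2025.

\bibitem[Bachrach et~al.(2009)]{bachrach} Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, and J.~S. Rosenschein. The cost of stability in coalitional games. In \emph{SAGT}, 2009.

\bibitem[Blikstad et~al.(2024)]{bsvw} J.~Blikstad, O.~Svensson, R.~Vintan, and D.~Wajc. Simple and asymptotically optimal online bipartite edge coloring. In \emph{SOSA}, 2024. arXiv:2311.04574.

\bibitem[Bullinger and Romen(2023)]{br} M.~Bullinger and R.~Romen. Online coalition formation under random arrival or coalition dissolution. arXiv:2306.16965, 2023.

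\bibitem[Bullinger et~al.(2025)]{brs} M.~Bullinger, R.~Romen, and A.~Schlenga. The power of matching for online fractional hedonic games. arXiv:2505.06163, 2025.

\bibitem[Bulow and Klemperer(1996)]{bk} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86(1), 1996.

\bibitem[Cohen and Wajc(2018)]{cw} I.~R. Cohen and D.~Wajc. Randomized online matching in regular graphs. In \emph{SODA}, 2018.

\bibitem[Courcoubetis and Rothblum(1991)]{courcoubetis} C.~Courcoubetis and U.~G. Rothblum. On optimal packing of randomly arriving objects. \emph{Mathematics of Operations Research}, 16(1), 1991.

\bibitem[Ezra et~al.(2022)]{ezra} T.~Ezra, M.~Feldman, N.~Gravin, and Z.~G. Tang. General graphs are easier than bipartite graphs: Tight bounds for secretary matching. In \emph{EC}, 2022.

\bibitem[Flammini et~al.(2021)]{flammini} M.~Flammini, G.~Monaco, L.~Moscardelli, M.~Shalom, and S.~Zaks. On the online coalition structure generation problem. \emph{Journal of Artificial Intelligence Research}, 72, 2021.

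\bibitem[Ge et~al.(2024)]{ge} Y.~Ge, Y.~Zhang, D.~Zhao, Z.~G. Tang, H.~Fu, and P.~Lu. Incentives for early arrival in cooperative games. In \emph{AAMAS}, 2024.

\bibitem[Kaneko and Wooders(1982)]{kw} M.~Kaneko and M.~H. Wooders. Cores of partitioning games. \emph{Mathematical Social Sciences}, 3, 1982.

\bibitem[Kaplan et~al.(2022)]{kaplan} H.~Kaplan, D.~Naori, and D.~Raz. Online weighted matching with a sample. In \emph{SODA}, 2022. arXiv:2104.05771.

\bibitem[Kerimov et~al.(2024)]{kerimov} S.~Kerimov, I.~Ashlagi, and I.~Gurvich. Dynamic matching: Characterizing and achieving constant regret. \emph{Management Science}, 70(5), 2024.

\bibitem[Kesselheim et~al.(2013)]{kesselheim} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In \emph{ESA}, 2013.

\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

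\bibitem[Rhee and Talagrand(1993)]{rhee} W.~T. Rhee and M.~Talagrand. On-line bin packing of items of random sizes, II. \emph{SIAM Journal on Computing}, 22(6), 1993.

\bibitem[Shapley and Shubik(1966)]{ss} L.~S. Shapley and M.~Shubik. Quasi-cores in a monetary economy with nonconvex preferences. \emph{Econometrica}, 34(4), 1966.

\bibitem[Wooders(1983)]{wooders} M.~H. Wooders. The epsilon core of a large replica game. \emph{Journal of Mathematical Economics}, 11, 1983.

\bibitem[Zhang et~al.(2025)]{zhang} Y.~Zhang, I.~Saha, Z.~Sun, and M.~Yokoo. Coalitions on the fly in cooperative games. arXiv:2507.11883, 2025.
\end{thebibliography}

\end{document}
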